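# Learning High Dimensional Polyhedra over the Reals in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beimel and Kushilevitz [4] learn several classes of unions of axis parallel boxes in $\Re^n$ in strongly polynomial time. For polyhedra with facets in arbitrary directions, the known algorithm of Kwek and Pitt [13] has a running time that grows with the precision of the numbers involved. We remove this dependence. We give a deterministic PAC+MQ algorithm that learns every intersection of $t$ halfspaces in $\Re^n$, with arbitrary real coefficients and under every distribution, using $\mathrm{poly}(n,t,\frac1\epsilon,\log\frac1\delta)$ examples, membership queries and arithmetic operations. No margin, general position or bound on the coefficients is assumed. On rational examples all intermediate numbers have polynomial length.

**Keywords:** Computational learning, PAC learning, Membership queries, Intersections of halfspaces, Strongly polynomial algorithms.

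## 1 Introduction

Polyhedra, that is, intersections of halfspaces, are among the oldest concept classes of learning theory. The number of examples needed to learn a polyhedron depends on the dimension and on the number of halfspaces, but not on the numbers that describe it [5]. It is natural to ask whether the amount of *computation* can also be independent of these numbers. Beimel and Kushilevitz [4] showed that, with membership queries, it can be for certain unions of axis parallel boxes. They contrasted their result with the algorithm of Kwek and Pitt [13], which handles facets in all directions but pays for precision.

In this work we show that for convex targets one can have both. We present a PAC+MQ algorithm that learns intersections of $t$ halfspaces over $\Re^n$ in time polynomial in $n$ and $t$. The halfspaces may be open or closed, and the polyhedron may be unbounded or of lower dimension. The examples may lie on its boundary or arbitrarily close to it.

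For boxes only the order of the coordinates matters, so a sample can be replaced by points of a small grid. No such replacement is available for polyhedra. Binary search locates a facet to polynomially many digits, while all the examples may be far closer to it than that. Binary search may even reveal nothing numerical. On the nonnegative orthant, if $H$ exceeds every ratio that occurs in the queries, the inequality $x_1\le H(x_2+x_3)$ acts as the Horn clause "if $x_2=x_3=0$ then $x_1=0$." For a single halfspace the known remedy is a change of coordinates that gives many examples a large margin [7, 10]. This does not suffice for many halfspaces: each facet may be far from many examples while every negative example stays close to the facet that it violates.

In homogeneous coordinates an example can be multiplied by any positive number. We search for multipliers under which many negative examples violate one constraint by roughly the same amount. Once these are found, polynomially many digits suffice to separate many of those examples from the positive ones. The search rests on three observations.

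1. Membership queries can partly compare the amounts by which examples violate their constraints. We cannot choose which comparison is answered, but from any long enough list we can answer one, or else make direct progress in learning.
2. Such comparisons suffice for a binary search on the *logarithms* of the multipliers, in which every threshold is a fixed factor times a ratio of two minors of the sample.
3. There are exponentially many such ratios, but their logarithms have only polynomially many orders of magnitude. Hence the search ends after polynomially many steps, whatever the numbers are.

The algorithm is deterministic, and it uses only the four arithmetic operations and comparisons. On rational samples its numbers, including its queries, have length polynomial in that of the sample, even if the target has irrational coefficients. Its hypothesis is the complement of a union of polyhedra. We have not tried to optimize the degree of the polynomial running time.

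The closest earlier result is that of Kwek and Pitt [13]. For examples in the unit cube, their running time is polynomial in $n,t,1/\epsilon,1/\delta$ and $\log(1/\sigma)$, where $\sigma$ is the smallest nonzero distance of an example from the boundary. For $t=1$, Diakonikolas, Tzamos and Kane [7] gave a randomized strongly polynomial learner that needs no queries, and Hopkins et al. [10] obtained a nearly optimal number of queries. A recent preprint [19] announces a strongly polynomial algorithm for linear programming. This would also cover $t=1$, but it does not determine which negative examples belong to which facet, and we do not use it. Hanneke et al. [9] learn polyhedra over the reals from positive examples and queries, with exponentially many queries. Without queries, the known algorithms need a margin [15] or time exponential in about $\sqrt n$, already for two halfspaces [1, 18]. Under lattice assumptions, no algorithm without queries is polynomial in both $n$ and $t$ [12].

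## 2 Preliminaries

### 2.1 The Learning Model

We use the PAC model with membership queries (PAC+MQ) [17]. The learner receives independent examples $\langle x,f(x)\rangle$, where $f:\Re^n\to\{0,1\}$ is the target and $x$ is drawn from an unknown distribution $\mathcal D$. It may also ask for the value of $f$ at any point. With probability at least $1-\delta$ it must output a hypothesis $h$, which can be evaluated efficiently and without queries, such that $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon$.

*Time* is the number of oracle calls, comparisons, additions, subtractions, multiplications and divisions of real numbers. An algorithm that is polynomial in this sense is *strongly polynomial* if, in addition, on rational input all its numbers have length polynomial in the length of the input [8].

### 2.2 VC-dimension

The VC-dimension of a class is the largest size of a set on which the class realizes all labelings. We use it through the following theorem.

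**Theorem 2.1 [5]** *There is a constant $c_0$ with the following property. Let $\mathcal H$ have VC-dimension $D$, and let $S$ be a random sample of size at least $c_0(\frac1\epsilon\log\frac1\delta+\frac D\epsilon\log\frac1\epsilon)$. Then, with probability at least $1-\delta$, every $h\in\mathcal H$ that is consistent with $S$ has error at most $\epsilon$.*

### 2.3 Polyhedra, Cones and Caps

The target $f$ is the indicator of an intersection of at most $t$ open or closed halfspaces in $\Re^n$. Let $d=n+1$ and $m=t+2n$, and identify an example $x$ with $(x,1)\in\Re^d$. We describe the algorithm as if it had a membership oracle for a closed cone

$$K=\{v\in\Re^d:\ s_i(v)\ge0\ \text{ for } i=1,\ldots,m\},$$

where the $s_i$ are unknown linear functions. We say that $v$ *violates* $i$ if $s_i(v)<0$.

This loses no generality. Answer a query $v$ by $f(v_1/v_d,\ldots,v_n/v_d)$ if $v_d>0$, by 1 if $v=0$, and by 0 otherwise. On any finite set of points these answers agree with such a cone. To obtain it, homogenize the $t$ inequalities, replace each strict inequality $s(v)>0$ by $s(v)\ge\eta v_d$, and add the $2n$ inequalities $v_d\ge\pm\eta v_j$, for a small enough $\eta>0$. Our algorithm is deterministic and has one time bound for all cones. Its run with the simulated oracle is therefore identical to its run on some cone $K$.

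**Definition 2.2 [Caps]** *A* cap *is an intersection of at most $2d$ open or closed homogeneous halfspaces in $\Re^d$. The class $\mathcal H_C$ consists of the functions $h:\Re^n\to\{0,1\}$ for which there are at most $C$ caps such that $h(x)=0$ if and only if $(x,1)$ lies in one of them.*

Membership in a cap does not change when a point is multiplied by a positive number.

**Lemma 2.3** *The VC-dimension of $\mathcal H_C$ is $O(d^2C\log(dC))$.*

**Proof:** Halfspaces in $\Re^n$ have at most $(z+1)^d$ behaviors on $z$ points. Hence $\mathcal H_C$ has at most $(z+1)^{2d^2C}$ behaviors. On a shattered set this number is at least $2^z$. □

### 2.4 Choosing a Basis

The next lemma is the standard analysis of Gaussian elimination with pivoting. A basis of this kind is called an approximate barycentric spanner in [3].

**Lemma 2.4** *Let $A\subset\Re^d$ be finite, with weights $\omega_u>0$. In time $\mathrm{poly}(d,|A|)$ one can find a basis $J\subseteq A$ of $\mathrm{span}(A)$ such that every $\omega_uu$, $u\in A$, is a combination of the vectors $\omega_ww$, $w\in J$, with coefficients of absolute value at most $2^d$. The weights are used only in comparisons of the form $\omega_u|a|\le\omega_w|b|$.*

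**Proof:** Keep a residual $r_u$ for each $u$, initially $u$. Go over the coordinates, skipping those in which all residuals vanish. At coordinate $j$, add to $J$ a vector $w$ that maximizes $\omega_w|(r_w)_j|$. Subtract from every residual the multiple of $r_w$ that makes its $j$th coordinate zero. This changes $\omega_ur_u$ by $\omega_wr_w$ times a number in $[-1,1]$.

By induction, after $i$ pivots $\omega_u(u-r_u)$ is a combination of the chosen weighted vectors, with coefficients whose absolute values sum to at most $2^i-1$. At the end all residuals are zero. The pivot residuals form a triangular system, so $J$ is independent. □

## 3 The Number of Scales of Rational Functions

This section contains the reason that our running time does not depend on the numbers. The lemma below is a multiplicative counterpart of a lemma of Goemans on signed subset sums, which Radzik [16] used to analyze Newton's method. Its proof is a pigeonhole argument in the style of Siegel's lemma. The *length* of a polynomial is the sum of the absolute values of its coefficients.

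**Lemma 3.1** *Let $\xi\in\Re^D$. Let $\rho_1,\ldots,\rho_L\ge2$ satisfy $\rho_{j+1}\le\rho_j^{3/4}$. Suppose that each $\rho_j$ is the ratio of the values at $\xi$ of two integer polynomials of degree at most $e$ and length at most $H$. Then*

$$L=O\big(D\log(2De)+\log\log(6H)\big).$$

**Proof:** Take every third term and reverse the order. Since $(3/4)^3<1/2$, this gives $r_1,\ldots,r_\ell$ with $\ell\ge L/3$, $r_1\ge2$ and $r_{j+1}\ge r_j^2$. By induction, $r_{j+1}\ge2r_1\cdots r_j$.

Consider the $2^\ell$ products $\prod_{j\in I}r_j$, for $I\subseteq\{1,\ldots,\ell\}$. Any two of them differ by a factor of at least 2, as is seen from the largest index on which the two sets differ. Each product therefore exceeds the sum of all the smaller ones. It follows that the $2^{2^\ell}$ sums of subsets of these products are distinct.

Write $r_j=F_j(\xi)/G_j(\xi)$ and multiply all these sums by $\prod_jG_j(\xi)\neq0$. Each becomes the value at $\xi$ of an integer polynomial of degree at most $\ell e$ and length at most $(2H)^\ell$. These polynomials must be distinct. There are at most $(\ell e+1)^D$ monomials, and at most $(6H)^\ell$ choices for each coefficient. Hence

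$$2^\ell\le(\ell e+1)^D\cdot\ell\log_2(6H).$$

Thus $\ell\le(D+1)\log_2(\ell e+1)+\log_2\log_2(6H)$, which implies the bound. □

## 4 Comparing Violations with Membership Queries

Throughout this section and Section 5.1, $X\subset K$ is a set of positive examples, $Y$ is a set of $N$ negative examples, and $1\le k\le N$ is an integer. A cap is *good* if it contains at least $k$ points of $Y$ and no point of $X$. Our goal is to find a good cap, and all procedures halt as soon as one of them finds one. Let

$$\kappa=(m+2d)k,\qquad R=m\kappa .$$

### 4.1 Repairing Negative Points

We first show that, given scaled negative examples, we can either find a good cap or move nearly all of them into $K$ by adding one very small vector. The second half of the proof estimates a facet by binary search and finite differences, as in [13, 14].

**Lemma 4.1** *There is a procedure* REPAIR$(V,\gamma)$ *with the following behavior. Its input is a set $V$ of positive multiples of distinct points of $Y$, and a number $\gamma\in(0,1)$. In time $\mathrm{poly}(m,|X|,N,\log\frac1\gamma)$ it either finds a good cap or returns $p\in K$ such that:*

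*(a) $s_i(p)\le\gamma\cdot\max_{v\in V}|s_i(v)|$ for every $i$;*

*(b) $v+p\notin K$ for fewer than $\kappa$ points $v\in V$.*

**Proof:** If $V$ is empty, return 0. Otherwise let $E=\mathrm{span}(V)$. Apply Lemma 2.4 to $V$ with unit weights, and let $\|\cdot\|$ be the maximum norm on $E$ in the resulting basis. Then $\|v\|\le2^d$ for $v\in V$, and

$$|s_i(z)|\le d\,\|z\|\max_{v\in V}|s_i(v)|\qquad\text{for all } z\in E. \tag{1}$$

Apply Lemma 2.4 again, to $\{x/\|x\|:x\in X\cap E\}$. This gives vectors $e_1,\ldots,e_r\in K$ of norm 1, possibly with $r=0$. Let $F$ be their span. Set

$$e=e_1+\cdots+e_r,\qquad\gamma'=\gamma/d^2,\qquad p=\gamma'e .$$

Then $p\in K$, and (a) follows from (1). We construct two families of caps that avoid $X$, and show that (b) holds if none of them is good.

*The first family.* Extend $e_1,\ldots,e_r$ to a basis of $E$, with coordinate functions $\psi_j$. Take the sets

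$$\{z\in E:\pm\psi_j(z)>2^d\|z\|\}\ \ (j\le r),\qquad\{z\in E:\pm\psi_j(z)>0\}\ \ (j>r).$$

Each is a cap, since $E$ is described by $2(d-\dim E)$ inequalities and the other condition by at most $2\dim E$. By the choice of the $e_j$, none meets $X$. If none is good, then all but at most $2d(k-1)$ points of $V$ lie outside all of them. Call these points *regular*. Identify $F$ with $\Re^r$ through the basis $e_1,\ldots,e_r$, and write $|\cdot|$ for its maximum norm. A regular point $v$ lies in $F$ and has $|v|\le4^d$. If there are no regular points, (b) already holds.

*The second family.* If $s_i(e)=0$, then $s_i$ vanishes on $F$, because all the $s_i(e_j)$ are nonnegative. For each other $i$, let $w_i$ be the probability vector with entries $w_{ij}=s_i(e_j)/s_i(e)$. There is such an $i$, because a regular point lies in $F\setminus K$. For $z\in F$ define $g(z)=\min_i\langle w_i,z\rangle$. This function is 1-Lipschitz for $|\cdot|$, and $z+\lambda e\in K$ if and only if $\lambda\ge-g(z)$. Since $|g(z)|\le|z|$, we can approximate $g(z)$ by binary search.

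Let $\theta=\gamma'/(23d\,4^d)$. We claim that for each regular $v$ we can compute a vector $w$ such that, for some index $i=i(v)$,

$$|w-w_i|\le11\theta\qquad\text{and}\qquad\langle w_i,v\rangle\le g(v)+\theta. \tag{2}$$

Let $\tau_j=(\theta/(2m))^j$ and $v^0=v$. For $j=1,\ldots,r$, consider the $m$ points $z=v^{j-1}+a\tau_je_j$ with $a=1,3,\ldots,2m-1$. Along a line $g$ has at most $m-1$ breakpoints. So at one of these points the second difference

$$2g(z)-g(z+\tau_je_j)-g(z-\tau_je_j)$$

is zero. Estimate all these values of $g$ to within $\theta\tau_j$. Let $v^j$ be a point whose estimated second difference is at most $4\theta\tau_j$. Its true second difference is then at most $8\theta\tau_j$. Put

$$\sigma_j^+=\frac{g(v^j+\tau_je_j)-g(v^j)}{\tau_j},\qquad\sigma_j^-=\frac{g(v^j)-g(v^j-\tau_je_j)}{\tau_j},$$

so that $\sigma_j^-\le\sigma_j^++8\theta$. The $j$th entry of $w$ is our estimate of $\sigma_j^+$, whose error is at most $2\theta$.

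Let $i$ attain the minimum in $g(v^r)$. For $0\le j\le r$, the coordinates of $v^r-v^j$ lie in $[0,\theta\tau_j]$. Therefore

$$\langle w_i,v^j\rangle\le\langle w_i,v^r\rangle=g(v^r)\le g(v^j)+\theta\tau_j .$$

For $j=0$ this is the second part of (2). For $j\ge1$ it gives $g(v^j\pm\tau_je_j)\le g(v^j)+\theta\tau_j\pm\tau_jw_{ij}$. Hence $\sigma_j^+-\theta\le w_{ij}\le\sigma_j^-+\theta\le\sigma_j^++9\theta$, which proves the first part.

For every regular $v$ with $v+p\notin K$, compute $w$ and form the cap

$$\{z\in F:\ \langle w,z\rangle<-11d\theta|z|\}.$$

By (2), all its points violate $i(v)$, so it avoids $X$. Let $v'$ be any regular point with $v'+p\notin K$ and $i(v')=i(v)$. Then $g(v')<-\gamma'$, and so

$$\langle w,v'\rangle<-\gamma'+\theta+11d\theta\,4^d\le-11d\theta\,4^d .$$

Thus the cap contains $v'$. If none of these caps is good, at most $m(k-1)$ regular points have $v+p\notin K$. Together with the points that are not regular, this is fewer than $\kappa$ points. □

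### 4.2 Assigning a Constraint to Each Negative Example

A negative example $u$ may violate several constraints, and different queries may be decided by different ones. The next procedure compares $u$ with points of $K$ so that all its answers are explained by a single constraint. That constraint is determined only in hindsight.

For each $u\in Y$ we keep a vector $q_u\in K$ and numbers $\alpha_u<\beta_u$. Initially $q_u=0$, $\alpha_u=\frac12$ and $\beta_u=1$. We write $\mu_u=(\alpha_u+\beta_u)/2$.

> **Procedure** TEST$(u,p)$, for $u\in Y$ and $p\in K$:
>
> Query the point $\mu_uu+q_u+p$.
> - If it is not in $K$, set $q_u\leftarrow q_u+p$ and $\alpha_u\leftarrow\mu_u$, and return *small*.
> - Otherwise, set $\beta_u\leftarrow\mu_u$ and return *large*.

At all times $\alpha_uu+q_u\notin K$. Define the *color* $\mathrm{col}(u)$ to be the least index violated by $\alpha_uu+q_u$ at the end of the entire search for a good cap. Colors appear only in the analysis.

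Let $T$ be an upper bound on the number of times that any one point is tested; it is fixed in Section 5.1. Let $\Gamma=2^{T+2}$. Each test halves $\beta_u-\alpha_u$, so $\mu_u-\alpha_u\ge1/\Gamma$ throughout.

**Lemma 4.2** *Let $i=\mathrm{col}(u)$. Then $s_i(u)<0$. If* TEST$(u,p)$ *returned* small, *then $s_i(p)<|s_i(u)|$. If it returned* large, *then $s_i(p)>|s_i(u)|/\Gamma$.*

**Proof:** Let $q,\alpha,\beta$ be the final values for $u$. Since $s_i(\alpha u+q)<0$ and $s_i(q)\ge0$, we have $s_i(u)<0$ and $s_i(q)<\alpha|s_i(u)|$. After the answer *small*, $p$ is one of the summands of $q$. All the summands lie in $K$, so $s_i(p)\le s_i(q)<|s_i(u)|$.

Suppose that the answer was *large*, and let $\mu',q'$ be the values used in that query. Then $\mu'\ge\beta$ and $s_i(q')\le s_i(q)$. Hence

$$s_i(p)\ge\mu'|s_i(u)|-s_i(q')>(\beta-\alpha)|s_i(u)|\ge|s_i(u)|/\Gamma .\qquad\square$$

### 4.3 Answering One Question out of Many

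Fix a reference point $y\in Y$. For $i=\mathrm{col}(y)$ define

$$\nu(u)=|s_i(u)|/|s_i(y)| .$$

A *question* is a pair $(u,\lambda)$ with $u\in Y\setminus\{y\}$ and $\lambda>0$. Informally it asks whether $\lambda\nu(u)\le1$, like a generalized comparison query of [11]. There are two possible answers, and we call them *sound* under the following conditions:

- LOW is sound if $\lambda\nu(u)\le1$.
- HIGH is sound if $\mathrm{col}(u)\ne\mathrm{col}(y)$ or $\lambda\nu(u)\ge\Gamma^{-2}$.

The procedure of Figure 1 receives $R$ questions and answers one of them. Its first step adapts the merging of negative examples in the Horn learning algorithm of Angluin, Frazier and Pitt [2].

> **Procedure** ANSWER
>
> **Input:** The point $y$ and questions $(u_1,\lambda_1),\ldots,(u_R,\lambda_R)$ about distinct points.
>
> 1. Let $z_j=\lambda_j(\alpha_{u_j}u_j+q_{u_j})$, and put each index $j$ in a group of its own. While there are two groups such that the sum of the $z_j$ over both is not in $K$, merge them. Let $G$ be a largest final group.
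> 2. Let $p=$ REPAIR$\big(\{\lambda_ju_j:j\in G\},\ 1/(8R\Gamma)\big)$. Find $b\in G$ with $\lambda_bu_b+p\in K$.
> 3. Call TEST$(u_j,p/\lambda_j)$ once for each $j\in G$. Let $a$ be an index for which it returns *small*.
> 4. If TEST$(y,\Gamma p)$ returns *large*, answer HIGH to question $a$.
> 5. Otherwise call TEST$(y,\lambda_bu_b+p)$. Answer question $b$ by LOW if it returns *small*, and by HIGH if it returns *large*.

Figure 1: Answering one of $R$ questions.

**Lemma 4.3** *Unless Step 2 finds a good cap, the indices $a$ and $b$ exist, and the answer is sound.*

**Proof:** The sum of every group violates some constraint. Two groups whose sums violate the same constraint can be merged. So there are at most $m$ final groups, and $|G|\ge R/m=\kappa$. By Lemma 4.1(b), $b$ exists.

To show that $a$ exists, let $s$ be one of the functions $s_1,\ldots,s_m$ that is negative on $\sum_{j\in G}z_j$. Write $\alpha_j,\mu_j,q_j$ for the values of $u_j$ at the start of the call. Let

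$$z_j'=\lambda_j(\mu_ju_j+q_j),\qquad\tau=\max_{j\in G}\big(-s(z'_j)\big).$$

Some $j\in G$ has $s(z_j)<0$. For this $j$ we have $s(u_j)<0$ and hence $s(z'_j)<0$. So $\tau>0$. For every $j\in G$,

$$z_j=\frac{\alpha_j}{\mu_j}z'_j+\frac{\mu_j-\alpha_j}{\mu_j}\lambda_jq_j,\qquad\text{so}\qquad s(z_j)\ge-\tau+\frac{s(\lambda_jq_j)}{\Gamma}\ge-\tau .$$

The numbers $s(z_j)$, $j\in G$, have a negative sum, so each is at most $(R-1)\tau$. It follows that $|s(z_j)|\le R\tau$ and $0\le s(\lambda_jq_j)\le R\Gamma\tau$. Since $\alpha_j\ge\frac12$, we get $|s(\lambda_ju_j)|\le4R\Gamma\tau$. By Lemma 4.1(a), $s(p)\le\tau/2$. Step 3 queries the points $(z_j'+p)/\lambda_j$, and for an index that attains $\tau$ this point is not in $K$. Thus $a$ exists.

For soundness, let $i=\mathrm{col}(y)$ and use Lemma 4.2. If the answer is given in Step 4 and $\mathrm{col}(u_a)=i$, then

$$\lambda_a|s_i(u_a)|>s_i(p)>|s_i(y)|/\Gamma^2 .$$

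If Step 5 is reached, then $s_i(p)<|s_i(y)|/\Gamma$. When its test returns *small*, both $s_i(\lambda_bu_b+p)$ and $s_i(p)$ lie in $[0,|s_i(y)|]$, so $\lambda_b\nu(u_b)\le1$. When it returns *large*, $s_i(\lambda_bu_b+p)>|s_i(y)|/\Gamma>s_i(p)$. Then $s_i(u_b)>0$, and so $\mathrm{col}(u_b)\ne i$. □

## 5 The Learning Algorithm

We first use the questions of Section 4.3 to find one good cap. The learning algorithm then covers the negative examples by such caps.

### 5.1 Finding a Good Cap

Let $\Delta=2d\,\Gamma^2$ and $\Lambda=(2^d\Delta)^4$. For a reference point $y$, we try to estimate the multipliers $1/\nu(u)$. For each $u\in Y\setminus\{y\}$ we keep two estimates, $\mathrm{lo}(u)$ and $\mathrm{hi}(u)$, initially $0$ and $\infty$. The point $u$ is *settled* if $\mathrm{lo}(u)>0$ and $\mathrm{hi}(u)\le\Lambda\cdot\mathrm{lo}(u)$. An unsettled point has the weight

$$\omega_u=\begin{cases}\eta&\text{if }\mathrm{lo}(u)=0,\\ 1/\eta&\text{if }\mathrm{lo}(u)>0\text{ and }\mathrm{hi}(u)=\infty,\\ \sqrt{\mathrm{lo}(u)\,\mathrm{hi}(u)}&\text{otherwise.}\end{cases}$$

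The weights are never computed; they occur only in comparisons. We decide each comparison by squaring both sides and taking the outcome that holds for all sufficiently small $\eta>0$.

Given a set $A$ of unsettled points, we define a set of questions called the *batch of $A$*. Compute the basis $J$ of Lemma 2.4 for $A$ with these weights. If $y\in\mathrm{span}(A)$, write $y=\sum_{u\in J}c_uu$. There are three cases.

1. $y\in\mathrm{span}(A)$, and $|c_u|\le\omega_u$ for all $u\in J$. The batch is *primal*. It consists of the questions $(u,\Delta|c_u|)$ for $u\in J$ with $c_u\ne0$.
2. $y\in\mathrm{span}(A)$, and $|c_w|>\omega_w$ for some $w\in J$. For $v\in\mathrm{span}(A)$, let $\varphi(v)$ be the coefficient of $w$ in the expansion of $v$ in the basis $J$, divided by $c_w$. The batch is *dual*. It consists of the questions $\big(u,1/(\Delta|\varphi(u)|)\big)$ for $u\in A$ with $\varphi(u)\ne0$.
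3. $y\notin\mathrm{span}(A)$. The batch is *dual* and empty. Let $\varphi$ be a linear function that vanishes on $A$ and equals 1 at $y$.

For every dual batch,

$$\varphi(y)=1\qquad\text{and}\qquad|\varphi(u)|\le2^d/\omega_u\quad\text{for all }u\in A. \tag{3}$$

Indeed, in Case 2 the coefficient of $w$ in $u$ has absolute value at most $2^d\omega_w/\omega_u$, by Lemma 2.4.

Procedure ANSWER cannot be called on fewer than $R$ questions, so it may be unable to finish a batch. When this happens we open another batch on the points that are not waiting for an answer. Fewer than $R$ open questions can block fewer than $R$ batches, so some batch is eventually completed. (The same counting underlies the simulation of Borowsky and Gafni [6].) The resulting procedure is given in Figure 2.

> **Procedure** FIND_CAP$(X,Y,k)$
>
> Initialize $q_u,\alpha_u,\beta_u$ for all $u\in Y$. These values are not reset within the procedure. For each $y\in Y$:
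>
> 1. Set $\mathrm{lo}(u)=0$ and $\mathrm{hi}(u)=\infty$ for all $u\in Y\setminus\{y\}$.
> 2. Start a *round* with no batches. Until some batch has no unanswered question, repeat:
>    - If at least $R$ questions are unanswered, call ANSWER on $R$ of them.
>    - Otherwise add the batch of $A$, where $A$ is the set of unsettled points of $Y\setminus\{y\}$ that have no unanswered question.
> 3. Consider the completed batch, and discard the others.
>    - If it is primal and some question $(u,\lambda)$ in it was answered HIGH, set $\mathrm{hi}(u)\leftarrow\lambda$ for one such question and go to Step 2.
>    - If it is dual and some question $(u,\lambda)$ in it was answered LOW, set $\mathrm{lo}(u)\leftarrow\lambda$ for one such question and go to Step 2.
> 4. Call REPAIR$\big(\{\mathrm{lo}(u)\cdot u:\ u\text{ is settled}\},\ 1/(2\Gamma^2\Lambda)\big)$.

Figure 2: Finding a good cap.

A point has at most one unanswered question at any time, as ANSWER requires.

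**Lemma 5.1** *There is a bound $U=O(dN\log(dN))$, independent of $\Gamma$ and of the answers received, such that* FIND_CAP *calls* ANSWER *at most $RN^2(NU+1)$ times.*

**Proof:** Fix $y$ and $u$. We bound the number of updates to $\mathrm{lo}(u)$ and $\mathrm{hi}(u)$. Each batch is the same for all sufficiently small $\eta$, and the inequalities in Case 1 and in (3) hold for all such $\eta$. Hence a point of weight $\eta$ gets no primal question, and a point of weight $1/\eta$ gets no dual question. So the first update makes $\mathrm{lo}(u)$ positive, and the second makes $\mathrm{hi}(u)$ finite.

From then on let $\rho=\mathrm{hi}(u)/\mathrm{lo}(u)$. A further update occurs only if $\rho>\Lambda$. It either sets $\mathrm{hi}(u)$ to at most $\Delta\omega_u$ or, by (3), sets $\mathrm{lo}(u)$ to at least $\omega_u/(2^d\Delta)$. In both cases the new ratio is at most

$$2^d\Delta\sqrt\rho=\Lambda^{1/4}\sqrt\rho\le\rho^{3/4}.$$

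Each value of $\rho$ has the form $\Delta^2|c_u\varphi(u)|$, with $c_u$ and $\varphi$ taken from two earlier batches. By Cramer's rule, each of $c_u$ and $\varphi(u)$ is, up to sign, a ratio of two minors of the $d\times N$ matrix whose columns are the points of $Y$. Let $\xi\in\Re^{dN+1}$ consist of the entries of this matrix and the number $\Delta$. Then $\rho$ is the ratio of the values at $\xi$ of two integer polynomials of degree at most $2d+2$ and length at most $(d!)^2$. Apply Lemma 3.1 to the successive values of $\rho$ that exceed $\Lambda$. It shows that $u$ is updated at most $U=O(dN\log(dN))$ times. Because $\Delta$ was treated as a variable, $U$ does not depend on $\Gamma$.

Thus there are at most $NU+1$ rounds for each $y$. A batch is added only when fewer than $R$ questions are unanswered and every existing batch contains one of them. So a round has at most $R$ batches and at most $RN$ questions. Summing over the rounds and over $y$ proves the lemma. □

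A call to ANSWER tests each point at most twice. We can therefore fix

$$T=2RN^2(NU+1).$$

With this choice $\log\Gamma$ and $\log\Lambda$ are polynomial in $m$ and $N$. Hence FIND_CAP runs in time $\mathrm{poly}(m,|X|,N)$.

**Lemma 5.2** *Let $M=m\big(d(m+1)(m+2d)+1\big)$. If $N\ge Mk$, then* FIND_CAP *finds a good cap.*

**Proof:** Suppose that it ends without finding one. Define the colors at the end of this execution. By Lemma 4.3, all the answers were sound.

We first choose a reference point. For some color $i$, the set $Y_i$ of points of that color has size at least $N/m\ge d(R+\kappa)+1$. Normalize each $u\in Y_i$ to $u/|s_i(u)|$. Among the normalized vectors choose a basis of their span that has maximum volume, and remove it. Do this $R+\kappa$ times. We obtain disjoint sets $J_1,\ldots,J_{R+\kappa}\subset Y_i$, each of size at most $d$, and some point $y\in Y_i$ remains. By Cramer's rule and maximality, the normalized $y$ has coefficients in $[-1,1]$ in each of these bases. That is, with $\nu$ defined relative to $y$, for every $j$ we have

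$$y=\sum_{u\in J_j}a_u\frac{u}{\nu(u)},\qquad|a_u|\le1. \tag{4}$$

Consider the iteration of FIND_CAP for this $y$, and the completed batch after which it went to Step 4. If this batch were primal, all its answers would be LOW. Applying $s_i$ to $y=\sum c_uu$ would then give

$$1\le\sum_{u\in J}|c_u|\nu(u)\le d/\Delta<1 .$$

So the batch is dual, and all its answers are HIGH. Let $A$ be the set from which it was built. By soundness, every $u\in A\cap Y_i$ satisfies

$$|\varphi(u)|\le\frac{\Gamma^2}{\Delta}\nu(u)=\frac{\nu(u)}{2d}.$$

If some $J_j$ were contained in $A$, then (4) would give $1=\varphi(y)\le\frac12$. Hence each of the $R+\kappa$ disjoint sets $J_j$ has a point outside $A$. When $A$ was formed, fewer than $R$ points had unanswered questions. All the other points outside $A\cup\{y\}$ were settled. Thus at least $\kappa$ points of $Y_i$ are settled in Step 4.

For every settled $u$, the value $\mathrm{lo}(u)$ comes from an answer LOW, so $\mathrm{lo}(u)\nu(u)\le1$. By Lemma 4.1(a), the vector $p$ returned in Step 4 satisfies

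$$s_i(p)\le\frac{|s_i(y)|}{2\Gamma^2\Lambda}.$$

For a settled $u\in Y_i$, the value $\mathrm{hi}(u)$ comes from an answer HIGH, so $\mathrm{lo}(u)\nu(u)\ge\mathrm{hi}(u)\nu(u)/\Lambda\ge1/(\Gamma^2\Lambda)$. Since $s_i(u)<0$, it follows that $s_i(\mathrm{lo}(u)\cdot u+p)<0$. This holds for at least $\kappa$ points, contrary to Lemma 4.1(b). □

### 5.2 Covering the Negative Examples

The complete algorithm appears in Figure 3.

> **Algorithm** LEARN_POLYHEDRA
>
> **Input:** A labeled sample $S$ of points in $\Re^n$, and the bound $t$.
>
> **Output:** A hypothesis consistent with $S$.
>
> 1. Let $X$ and $Y$ be the sets of positive and negative examples, in homogeneous coordinates.
> 2. While $|Y|\ge M$: call FIND_CAP$(X,Y,\lfloor|Y|/M\rfloor)$, record the cap, and remove its points from $Y$.
> 3. For each remaining $y\in Y$, record the cap $\{\lambda y:\lambda>0\}$.
> 4. Output the function that is 0 at $x$ if and only if $(x,1)$ lies in a recorded cap.

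Figure 3: An algorithm for learning polyhedra over the reals.

**Lemma 5.3** *Algorithm* LEARN_POLYHEDRA *outputs a hypothesis in $\mathcal H_C$, where $C=O(M\log(2|S|))$, that is consistent with $S$. It runs in time $\mathrm{poly}(n,t,|S|)$. If $S$ is rational, all its numbers have length polynomial in $n$, $t$ and the length of $S$.*

**Proof:** By Lemma 5.2, each iteration of Step 2 removes at least a $1/(2M)$ fraction of $Y$. So there are $O(M\log(2|S|))$ iterations, and Step 3 adds fewer than $M$ caps. The caps cover all the negative examples and no positive one. The time bound follows from that of FIND_CAP.

It remains to bound the lengths of the numbers. The constants $\Gamma,\Delta,\Lambda$ and the numbers $\alpha_u,\beta_u$ have polynomial length. Every threshold $\lambda$, and hence every finite nonzero $\mathrm{lo}(u)$ or $\mathrm{hi}(u)$, is $\Delta^{\pm1}$ times a ratio of minors of the original sample. In particular, thresholds do not grow longer from round to round.

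The inputs of REPAIR are sample points multiplied by such thresholds; they never involve the vectors $q_u$. On these inputs REPAIR makes a constant number of successive changes of basis by Gaussian elimination, which keeps lengths polynomial [8], and then binary searches to polynomially many digits. So its queries, its caps and its output have polynomial length. Finally, each $q_u$ is a sum of at most $T$ vectors of the forms $p/\lambda$, $\Gamma p$ and $\lambda u'+p$, where $p$ is an output of REPAIR and $u'\in Y$. The remaining queries are sums of polynomially many scaled sample points, vectors $q_u$ and outputs of REPAIR. □

**Theorem 5.4** *Algorithm* LEARN_POLYHEDRA *is a strongly polynomial PAC+MQ learning algorithm for intersections of $t$ open or closed halfspaces in $\Re^n$ with arbitrary real coefficients. Under every distribution it uses*

$$\tilde O\left(\frac{n^3(n+t)^3+\log(1/\delta)}{\epsilon}\right)$$

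*random examples, where $\tilde O$ hides polylogarithmic factors. Its running time and its number of membership queries are $\mathrm{poly}(n,t,\frac1\epsilon,\log\frac1\delta)$.*

**Proof:** We have $M=O(n(n+t)^3)$. By Lemmas 5.3 and 2.3, the output is consistent with $S$ and belongs to a class, determined by $n$, $t$ and $|S|$, of VC-dimension $\tilde O(n^3(n+t)^3\log|S|)$. A sample of the stated size therefore satisfies the condition of Theorem 2.1. The bounds on the time and on the lengths of the numbers are given by Lemma 5.3. □

**Remark 5.5** Kwek and Pitt also consider unions of separated polyhedra, and the dependence on precision disappears there too. Suppose that the polyhedra lie in $[0,1]^n$, are defined by $t$ halfspaces in total, and are at distance at least $\sigma$ from each other, for a given $\sigma$. Two points of the cube belong to the same polyhedron if and only if $\lceil\sqrt n/\sigma\rceil+2$ equally spaced points on the segment joining them, including its ends, are all positive. This test groups the positive examples and provides a membership oracle for each polyhedron that contains an example. Run LEARN_POLYHEDRA for each of these polyhedra and output the union of the hypotheses. The counting of Lemma 2.3 applies to this union, so the class is learned in time $\mathrm{poly}(n,t,\frac1\sigma,\frac1\epsilon,\log\frac1\delta)$. We do not know whether the dependence on $\sigma$ can be removed for arbitrary real coefficients.

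**Remark 5.6** With polynomially many calls to a linear programming solver, the hypothesis can itself be made a polyhedron. In REPAIR, choose $e_1,\ldots,e_r$ from the polytope $\mathrm{cone}(X)\cap\{z\in E:\|z\|\le1\}$ rather than from the normalized examples. Each pivot in Lemma 2.4 then maximizes the absolute value of a linear function over this polytope, which takes two linear programs. The proof of Lemma 4.1 needs only $e_j\in K$ and $\|e_j\|\le1$, and every cap is now disjoint from $\mathrm{cone}(X)$. Caps are convex, so one more linear program finds a halfspace that separates the examples in a cap from $X$. The result is a consistent intersection of $O(M\log(2|S|))$ halfspaces.
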